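# Contrastive Generation in the Limit Can Require Linear Memory of the Order of Its Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In *generation in the limit*, a learner reads positive examples and must eventually produce new ones. The order of these examples never matters: every generatable class, of any cardinality, has a generator that depends only on the set observed. Li, Han, Jiang and Gao [NeurIPS 2026] introduced *contrastive* generation, where the data are unordered pairs with opposite labels, and their extended version asks whether order can matter there. We answer this question for deterministic generators. We give the generator the set of its $n$ observed pairs for free and count the further bits that it must keep. On an explicit uncountable class, one computable generator succeeds while outputting at most one distinct wrong point, yet every successful generator needs $(1/8-o(1))n$ bits. Conversely, $1.06n+O(\log^2 n)$ bits suffice for every generatable class. Countable classes need no bits, and this cardinality bound is optimal in ZFC: some generatable class of size $\aleph_1$ has no generator that depends only on the observed set. For computable generators, the linear lower bound already holds on a countable class.

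## 1 Introduction

A learner in the model of Gold [1967] receives a sequence, although the only evidence about the target lies in the set of its terms. Learners that use only this set are called *set-driven* [Wexler and Culicover, 1980]. For generation from positive examples [Kleinberg and Mullainathan, 2024], Li et al. [2026b] proved that set-driven generators lose nothing. Their theorem holds for arbitrary classes and preserves computability, and it is the key step in their characterization of generation.

Li et al. [2026a] replaced positive examples by pairs $\{x,y\}$ with $h(x)\neq h(y)$, whose orientation is hidden. The generators behind their three exact characterizations (uniform, non-uniform, and finite-class generation) are all set-driven. The normalization for positive data does not carry over, because a point that appears in a pair need not be positive. Appendix D.3 of their extended version leaves open whether the order of the pairs can matter.

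**Order memory.** We study a quantitative form of this question. The generator may consult the set of observed pairs at no cost, and it may update an additional state after each pair. Its *order memory* $\mu_G(n)$ is the number of bits that this state needs after $n$ distinct pairs. Set-driven generators need none, and recording the whole order takes about $n\log_2 n$.

### 1.1 Our main results

All generators are deterministic, and all supports are infinite. Classes may be uncountable, and generators need not be computable unless we say so.

**(1) A linear lower bound.** We construct an uncountable class $\mathcal H^\star$ with a computable generator that outputs at most one distinct wrong point on any presentation. Every generator of $\mathcal H^\star$ has $\mu_G(n)\ge(1/8-o(1))n$ (Theorem 5.3).

**(2) A matching upper bound.** Every generatable class has a generator with $\mu_G(n)\le 1.06n+O(\log^2n)$ (Theorem 4.2). The worst-case order memory is therefore $\Theta(n)$ for contrastive data, against $0$ for positive data.

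**(3) The exact cardinality threshold.** Every countable generatable class has a set-driven generator (Theorem 4.1). Some generatable class of size $\aleph_1$ has none (Theorem 6.1). No assumption on the continuum is needed.

**(4) The cost on countable classes.** On one countable subclass of $\mathcal H^\star$, the bound in (1) holds for all computable generators. It also holds for all generators that always output unseen points and have a uniform bound on the number of distinct wrong outputs (Corollary 5.7).

### 1.2 Technical overview

**Upper bounds: virtual presentations.** We run a given generator on a reordering of the data that is cheap to describe.

**Lower bound: choosing the past in hindsight.** A generator for $\mathcal H^\star$ must walk through a layered graph that the pairs reveal, and each walk meets at most one negative. At certain checkpoints, its output names an entire walk. A generator with little memory has two histories that use different walks and lead to the same future. We construct the future first. We then choose the histories so that no later checkpoint names an earlier selected output, which allows all the selected outputs to be negative.

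**Cardinality: hashing.** To defeat all set-driven generators with only $\aleph_1$ targets, we let the presentation carry hash functions. The target evaluates them at a secret real, and the values decide which outputs are wrong.

## 2 Related Work

**Order in identification.** Locking sequences are due to Blum and Blum [1975]. Schäfer-Richter [1984] and Fulk [1990] showed that computable identifiers can ignore order if they know the round number, while set-drivenness is a restriction. Doskoč and Kötzing [2020] showed that order matters for monotone behaviourally correct learners. Our main lower bound assumes neither computability nor monotonicity.

**Generation in the limit.** The closest result is the normalization of Li et al. [2026b], stated as Theorem 3.3 below. Our Theorem 4.1 adapts the chain of errors in their proof and interleaves it over all hypotheses. Kleinberg et al. [2026a] and Flammarion et al. [2026] study generation from positive data when storage of the sample itself is limited. Here the sample is free. Kleinberg et al. [2026b] study mistake bounds for positive data; we count distinct wrong points rather than wrong rounds.

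**Tools.** Order memory is a form of the equivalence of Nerode [1958]. Lemma 6.2 is a variant of the theorem of Hathaway [2017] on disjoint Borel functions, with continuous coding maps into a compact space. The idea is also related to the join theorem of Posner and Robinson [1981]. Our proof uses the Ramsey property of ultrafilter trees [Louveau, 1976], which we reprove in the form needed.

## 3 Preliminaries

**Setting.** The example space $\mathcal X$ is countably infinite. "Least" refers to fixed effective enumerations of points, pairs, and finite sequences. A *hypothesis* is a map $h:\mathcal X\to\{0,1\}$ with infinitely many positives and at least one negative. Let $\Delta(h)$ be the set of pairs $\{x,y\}$ with $h(x)\ne h(y)$. For a sequence $\sigma$ of pairs, $E(\sigma)$ is its set of pairs and $\mathrm{Seen}(\sigma)$ is its set of points. A *list* is a sequence without repetitions.

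**Definition 3.1** (Contrastive generation [Li et al., 2026a]). A *presentation* of $h$ is an infinite sequence $P$ of pairs from $\Delta(h)$ that covers every positive of $h$. A *generator* $G$ maps finite sequences of pairs to points. It *succeeds on $P$ for $h$* if $G(P_{\le n})$ is a positive of $h$ outside $\mathrm{Seen}(P_{\le n})$ for all large $n$. It *generates* a class if it succeeds on every presentation of every member.

We call $G$ *set-driven* if $G(\sigma)$ depends only on $E(\sigma)$, and *fresh* if $G(\sigma)\notin\mathrm{Seen}(\sigma)$ for all $\sigma$. Replacing each seen output by the least unseen point makes a generator fresh, and preserves success and computability.

**Definition 3.2** (Order memory). Finite lists $\sigma,\sigma'$ are *$G$-equivalent* if $E(\sigma)=E(\sigma')$ and $G(\sigma\tau)=G(\sigma'\tau)$ for every finite $\tau$. Let $\mu_G(n)$ be the base-2 logarithm of the largest number of equivalence classes among the $n!$ orderings of a set of $n$ pairs.

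Suppose that a machine implements $G$ using the observed set and a state. Two lists with the same set and the same state are equivalent, so some set of $n$ pairs requires at least $2^{\mu_G(n)}$ states.

We recall two results. The first is for comparison, and the second is used in Section 6.

**Theorem 3.3** ([Li et al., 2026b, Theorem 3.1 and Corollary 3.2]). *Every class of infinite languages that is generatable from positive examples has a set-driven generator. If it has a computable generator, it has a computable set-driven one.*

**Theorem 3.4** (Large-section uniformization [Kechris, 1995, Corollary 18.7]). *Let $Y,Z$ be Polish spaces, let $\nu$ be a Borel probability measure on $Z$, and let $A\subseteq Y\times Z$ be Borel with $\nu(A_y)>0$ for all $y$. Then some Borel map $f:Y\to Z$ has its graph inside $A$.*

## 4 Upper Bounds: Virtual Presentations

### 4.1 Countable classes

**Theorem 4.1** (Countable classes need no order). *Every countable generatable class $\mathcal H$ has a set-driven generator.*

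*Proof.* Let $G$ be a fresh generator of $\mathcal H$. Enumerate all pairs as $e_0,e_1,\dots$, and let $f_0,f_1,\dots$ run through $\mathcal H$ with each member occurring infinitely often.

For any set $E$ of pairs, define finite lists $\sigma_i^E$, starting from the empty list. At stage $i$, first append $e_i$ if it belongs to $E$ and is not yet listed. Then consider the finite lists over $E$ that extend the result, including the result itself. If $G$ outputs a negative of $f_i$ on one of them, let $\sigma^E_{i+1}$ be the least such list. Otherwise let $\sigma^E_{i+1}$ be the result, and call the stage *idle*.

For finite $S$, let $G'(S)$ be the output of $G$ on $\sigma^S_{|S|}$ followed by the remaining pairs of $S$ in increasing order. This output is unseen.

Let $P$ present $h\in\mathcal H$, and put $E=E(P)$. The lists $\sigma_i^E$ converge to an ordering of $E$, which presents $h$. Since $G$ succeeds on it, some stage $i$ with $f_i=h$ is idle.

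Take a finite $S$ with $E(\sigma^E_{i+1})\subseteq S\subseteq E$ and $|S|>i$. Through stage $i$, every choice made over $E$ is available over $S$, and $S$ offers no additional choices. By induction, $\sigma^S_{i+1}=\sigma^E_{i+1}$. As stage $i$ is idle over $E$, the point $G'(S)$ is a positive of $h$. This applies to $S=E(P_{\le n})$ for all large $n$. □

### 4.2 Arbitrary classes

**Theorem 4.2** (Linear memory suffices). *Every generatable class has a generator $G'$ with*
$$\mu_{G'}(n)\le \tfrac23(\log_2 3)\,n+O(\log^2 n)\le 1.06n+O(\log^2n).$$
*If the class has a computable generator, $G'$ can be taken computable.*

*Proof.* Let $G$ be a fresh generator. The state of $G'$ is a list $\tau$ over the observed set $E$, initially empty, and its output is $G(\tau)$. Repeated pairs are ignored. When a new pair arrives:

- (a) if $|E|$ is a power of two, append the least pair of $E$ missing from $\tau$;
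- (b) while some pair of $E$ contains $G(\tau)$, append the least such pair.

By freshness, (b) appends only missing pairs. So it terminates, with an unseen output. On a presentation $P$, rule (a) ensures that every pair of $P$ eventually enters $\tau$. The states are therefore longer and longer prefixes of one presentation of the target, and $G'$ succeeds.

Fix $E$ with $|E|=n$. Each point triggers (b) at most once. Hence $\tau$ can be rebuilt from left to right given three items: its length, the positions and values of the pairs appended by (a), and one chosen incident pair for each point covered by $E$. Since $k\le 3^{k/3}$ for every positive integer $k$, the number of states is at most
$$(n+1)\,n^{2(1+\log_2n)}\prod_x\deg_E(x)\le 2^{O(\log^2 n)}\,3^{2n/3}.\qquad\square$$

*Remark 4.3.* Both proofs apply $G$ to an ordering of $E(P)$ without repetitions. They therefore also hold under the known or unknown finite corruption budgets of Li et al. [2026a].

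## 5 Lower Bound: Routes, Checkpoints, and Hindsight

### 5.1 The route class

Split $\mathcal X$ into infinitely many *tokens*, infinitely many *sites*, and one *dummy* point $d$. Colour the tokens with positive integers, using each colour infinitely often. A pair with exactly one token has the colour of that token. Every other pair has colour $1$.

Let $w=(e_1,\dots,e_k)$ be a sequence of pairs, with prefixes $w|_i$.

- Its *tag* is the colour of $e_k$, or $1$ if $k=0$.
- Its *checkpoints* are $c_0=0$ and $c_{j+1}=c_j+\mathrm{tag}(w|_{c_j})$, defined as long as $c_j\le k$.
- Its *record* is $w|_c$, where $c$ is the largest checkpoint with $c\le k$.
- Its *type* is the triple (length, record, tag).

Partition the sites into two-element *blocks*, one for each type, and let $B(w)$ be the block of the type of $w$. All of this can be done computably. We call the three entries of a block's type its *depth*, *record*, and *tag*. A block with record $\lambda$ has depth less than $|\lambda|+\mathrm{tag}(\lambda)$.

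The sequence $w$ is a *route* if $e_i$ meets $B(w|_{i-1})$ for every $i$. The route *visits* $B(w|_0),\dots,B(w|_k)$, one block at each depth. We will often use that **a route visiting a block begins with the record of that block.**

An *$E$-route* is a route whose pairs all lie in $E$. A block is *$E$-reachable* if some $E$-route visits it.

**Definition 5.1** (Route class). $\mathcal H^\star$ consists of all hypotheses $h$ such that, for each $\Delta(h)$-route, the visited blocks together contain at most one negative of $h$.

**Proposition 5.2.** *A fresh computable generator generates $\mathcal H^\star$ and outputs at most one distinct negative on each presentation.*

*Proof.* Keep a route $w$, initially empty. While some observed pair meets $B(w)$, append the least such pair. Then output the least point of $B(w)$. The loop ends because the visited blocks are disjoint and only finitely many points have been seen.

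For target $h$, the sequence $w$ is a growing $\Delta(h)$-route, so at most one point ever output is negative. Each visited block contains a positive, which eventually appears. The generator therefore leaves each block after finitely many rounds and never returns. □

**Theorem 5.3** (Linear memory is necessary). *Every generator $G$ of $\mathcal H^\star$ satisfies $\liminf_{n\to\infty}\mu_G(n)/n\ge 1/8$.*

### 5.2 Star presentations and open blocks

A *star list* is a list in which every pair joins a token to a non-token, called its *owner*, and no token occurs twice. A *star presentation* is an infinite star list that covers $\mathcal X$.

Given a star presentation $P$ and a set $A$ of non-tokens, define $h_A$ as follows. A non-token is negative exactly when it lies in $A$, and each token has the label opposite to its owner's. Then $h_A$ is a hypothesis, and $P$ presents it.

Call $G$ *star-correct* if it succeeds on every star presentation for every corresponding $h_A$ that lies in $\mathcal H^\star$. We prove Theorem 5.3 for all star-correct $G$. Fix one for the rest of Sections 5.2 and 5.3.

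**Lemma 5.4** (Dichotomy). *Every infinite set of blocks contains a sequence $B_1,B_2,\dots$ of distinct blocks of one of two kinds:*

- scattered: *no route visits two of them;*
- nested: *for $i<j$, the record of $B_j$ is a route that visits $B_i$.*

*Proof.* By Ramsey's theorem, we may assume that any two of the blocks are visited by a common route. Their depths are then distinct, and their records are pairwise comparable as prefixes. Each record permits only finitely many depths, so the records have unbounded length. Choose the sequence so that the record of $B_j$ is longer than the depth of $B_i$ for $i<j$. A route visiting both begins with that record, so the record visits $B_i$. □

If $A$ consists of one point from each block of a scattered sequence, then $h_A\in\mathcal H^\star$. Consequently:

$$\text{on a star presentation, $G$ cannot output a point from every block of a scattered sequence.}\tag{1}$$

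A block is *open* in a finite list $\tau$ if it is $E(\tau)$-reachable and contains an unseen point. Let $F$ be a finite set of colours. An *$F$-extension* of a finite star list is a finite star list that extends it, in which each added pair contains $d$ or has a colour outside $F$.

Any unseen point can be covered by a one-pair $F$-extension. We pair a token with $d$, and a non-token with an unused token whose colour is outside $F$.

**Lemma 5.5** (Outputs are open). *There are a finite star list $\sigma$ and a finite set $F$ of colours such that, for every $F$-extension $\tau$ of $\sigma$, the point $G(\tau)$ lies in a block that is open in $\tau$.*

*Proof sketch.* Banning finitely many colours keeps an unreachable block unreachable forever. By Lemma 5.4, some target makes infinitely many outputs in such blocks negative. The full proof is in Appendix A. □

### 5.3 Collisions and hindsight

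Fix $\sigma$ and $F$ from Lemma 5.5.

**Lemma 5.6** (Collision). *Suppose that $c<1/8$ and $\mu_G(n)\le cn$ for infinitely many $n$. For every $F$-extension $\tau$ of $\sigma$, there are $G$-equivalent $F$-extensions $\tau\beta,\tau\beta'$ and distinct blocks $B,B'$ such that:*

1. *$B$ and $B'$ have the same depth and the same record;*
2. *both are disjoint from $\mathrm{Seen}(\tau)$ and contained in $\mathrm{Seen}(\tau\beta)$;*
3. *after $\tau$, the generator outputs a point of $B$ while reading $\beta$, and a point of $B'$ while reading $\beta'$.*

*Proof sketch.* We drive all routes to checkpoints after which the next checkpoint is far away. We then repeatedly open one of two parallel blocks, wait until $G$ uses it, and open the other. Each repetition costs eight pairs and hides one bit of order. Counting gives a collision. The full proof is in Appendix A. □

*Proof of Theorem 5.3.* Suppose that the bound fails, so Lemma 5.6 applies. Put $\tau_1=\sigma$. Given $\tau_j$, obtain $\beta_j,\beta'_j,B_j,B'_j$ from the lemma. Let $\tau_{j+1}$ be a one-pair $F$-extension of $\tau_j\beta_j$ that covers the least unseen point. The limit $P$ is a star presentation, and on it $G$ outputs a point of every $B_j$.

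Obtain $P'$ from $P$ by replacing every $\beta_j$ with $\beta'_j$. It has the same pairs, so it is a star presentation too. Appending the same pairs preserves $G$-equivalence. By induction, the prefix of $P'$ of length $|\tau_j|$ is therefore equivalent to $\tau_j$. Hence on $P'$ the generator outputs a point of every $B'_j$.

By item 2, blocks from different stages are distinct. Lemma 5.4 and (1), applied to $P$, give a nested sequence $B_{j_1},B_{j_2},\dots$.

Let $i<k$. A route visiting $B'_{j_k}$ begins with its record, which is also the record of $B_{j_k}$. The route therefore visits $B_{j_i}$. It cannot also visit $B'_{j_i}$, which is a different block of the same depth. Thus $B'_{j_1},B'_{j_2},\dots$ is scattered, contradicting (1) for $P'$. □

### 5.4 A countable subclass

**Corollary 5.7.** *There is a countable $\mathcal H_0\subseteq\mathcal H^\star$ such that $\liminf_n\mu_G(n)/n\ge1/8$ in each of the following cases:*

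- (a) *$G$ is computable and generates $\mathcal H_0$;*
- (b) *$G$ is fresh and, for some fixed $m$, outputs at most $m$ distinct negatives on every presentation of every member of $\mathcal H_0$.*

*The generator of Proposition 5.2 meets both conditions, with $m=1$.*

*Proof.* For each computable generator that is not star-correct, put into $\mathcal H_0$ one target witnessing this. For each finite labelling realized in $\mathcal H^\star$, put in one member that realizes it. In case (a), $G$ is star-correct by construction.

In case (b), let $P$ be a star presentation of $h\in\mathcal H^\star$. Suppose that $G$ outputs $m+1$ distinct negatives by time $n$. Choose $h_0\in\mathcal H_0$ that agrees with $h$ on these outputs and on $\mathrm{Seen}(P_{\le n})$. The prefix extends to a presentation of $h_0$, contradicting the bound $m$.

So $G$ outputs at most $m$ distinct negatives on $P$. Each of them eventually appears in $P$, and freshness excludes it from then on. Thus $G$ is again star-correct. □

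## 6 Cardinality: The Threshold Is $\aleph_1$

Let $q_n=2^{n+2}$ and $[q]=\{0,\dots,q-1\}$. Let $\Xi_n$ be the countable set of continuous maps $2^{\mathbb N}\to[q_n]$, with the discrete topology. We now let $\mathcal X$ be the disjoint union of:

- the *data points* $D=U\cup W$, where $U=\{u_{n,j}:n\in\mathbb N,\ j\in[q_n]\}$ and $W=\{w_{n,\eta}:n\in\mathbb N,\ \eta\in\Xi_n\}$, with $n$ called the *level*;
- an infinite set $O_\alpha$ and a point $\bar o_\alpha$ for each finite list $\alpha$ of data points;
- two infinite sets $Z_0,Z_1$ and three points $z_0,z_1,z$.

Let $\mathcal M$ be a family of finite subsets of $D$. Call $\alpha$ a *first hit* of $\mathcal M$ if $\alpha$ lists a member of $\mathcal M$ and no proper prefix of $\alpha$ does. For such $\mathcal M$ and for finite $S\subseteq D$, define the hypotheses below. Each gives $\bar o_\alpha$ the label opposite to that of $O_\alpha$.

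| | $O_\alpha$ | $U$ | $W$ | $Z_0$ | $Z_1$ | $z_0$ | $z_1$ | $z$ |
|---|---|---|---|---|---|---|---|---|
| $g_0$ | 1 | 1 | 1 | 1 | 0 | 0 | 1 | 0 |
| $g_1$ | 1 | 0 | 0 | 0 | 1 | 1 | 0 | 1 |
| $s_S$ | 1 iff $\alpha$ lists $S$ | $\mathbf 1_S$ | $\mathbf 1_S$ | 1 | 1 | 0 | 0 | 0 |
| $h_{\mathcal M}$ | 0 iff $\alpha$ is a first hit | 1 | 0 | 1 | 1 | 0 | 0 | 1 |

Given a finite $S_0\subseteq D$, let $N$ be the least natural number above all its levels. For $\xi\in\prod_{n\ge N}\Xi_n$, $n\ge N$ and $j\in[q_n]$, put
$$S(\xi,n,j)=S_0\cup\{w_{m,\xi_m}:N\le m\le n\}\cup\{u_{m,i}:m<n,\ i\in[q_m]\}\cup\{u_{n,j}\}.$$
For $r\in2^{\mathbb N}$, let $\mathcal M(S_0,r)$ consist of the sets $S(\xi,n,\xi_n(r))$ over all $\xi$ and $n$. For $R\subseteq2^{\mathbb N}$, let $\mathcal H_R$ consist of $g_0$, $g_1$, all $s_S$, and all $h_{\mathcal M(S_0,r)}$ with $S_0$ finite and $r\in R$.

**Theorem 6.1** (Cardinality threshold). *One computable generator generates every $\mathcal H_R$. The class $\mathcal H_R$ has a set-driven generator if and only if $R$ is countable. Hence the least size of a generatable class without a set-driven generator is $\aleph_1$.*

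The proof rests on the following lemma.

**Lemma 6.2** (Hashing). *Let $f:\prod_{n\ge N}\Xi_n\to\prod_{n\ge N}[q_n]$ be Borel. For all but countably many $r\in2^{\mathbb N}$, there is $\xi$ with $f(\xi)_n=\xi_n(r)$ for all $n\ge N$.*

*Proof sketch of Theorem 6.1.* Listing the data in arrival order produces at most one first hit. A set-driven generator must invent an order instead. For each $\xi$, it fails against a positive-measure set of possible hash values. We select such values by a Borel map, and Lemma 6.2 realizes them with some $r\in R$. Both full proofs are in Appendix B. □

## 7 Conclusion

Set-driven rules suffice for contrastive generation on every countable generatable class, but they can fail at size $\aleph_1$. Over all generatable classes, the worst-case memory that a deterministic generator needs beyond its sample is $\Theta(n)$ bits.

We leave three questions open: *(i)* the optimal constant, which lies between $1/8$ and $\frac23\log_23$; *(ii)* the corresponding bounds for randomized generators; and *(iii)* whether ZFC proves that some class of size $\aleph_1$ needs linear order memory.

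# Appendix

## A Omitted Proofs from Section 5

Throughout, $G$ is star-correct.

**Lemma A.1.** *On a star presentation $P$, in all but finitely many rounds, $G$ outputs an unseen point of an $E(P)$-reachable block.*

*Proof.* The hypothesis $h_\varnothing$ lies in $\mathcal H^\star$, and its positives are the non-tokens. Since $d$ eventually appears, all late outputs are unseen sites.

Suppose that infinitely many of these outputs lie in unreachable blocks. Every block is eventually seen in full, so infinitely many different blocks occur. By Lemma 5.4 and (1), they include a nested sequence $B_1,B_2,\dots$. Choose an output $x_j\in B_j$ for each $j$.

The record $\lambda$ of $B_2$ is a route visiting the unreachable block $B_1$. So $\lambda$ contains a pair $e\notin E(P)$. Every route visiting some $B_j$ with $j\ge3$ also visits $B_2$, hence begins with $\lambda$ and contains $e$.

Obtain $A'$ from $\{x_j:j\ge3\}$ by removing the endpoints of $e$ and the owners of any tokens in $e$. We choose $A$ so that $e\notin\Delta(h_A)$.

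- If $e$ has no token, take $A=A'$. Both endpoints are positive.
- If $e$ has two tokens, take $A=A'$. Both endpoints are negative.
- If $e=\{x,y\}$ and only $y$ is a token, take $A=A'\cup\{x\}$. Since $e\notin E(P)$, the owner of $y$ is not $x$, so it is positive. Both endpoints are negative.

No $\Delta(h_A)$-route visits any $B_j$ with $j\ge3$, and at most one negative site lies outside those blocks. Hence $h_A\in\mathcal H^\star$. But $G$ outputs infinitely many of its negatives on $P$, a contradiction. □

### Proof of Lemma 5.5

Suppose that no such $(\sigma,F)$ exists. Start with $\sigma_0$ and $F_0$ empty. Given $(\sigma_i,F_i)$, do the following.

1. Take an $F_i$-extension $\tau_i$ of $\sigma_i$ such that $G(\tau_i)$ lies in no open block.
2. Obtain $F_{i+1}$ by adding to $F_i$ the tags of all blocks that meet $\mathrm{Seen}(\tau_i)\cup\{G(\tau_i)\}$.
3. Let $\sigma_{i+1}$ be an $F_{i+1}$-extension of $\tau_i$ that covers the least unseen point.

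The limit $P$ is a star presentation. By Lemma A.1, for some $i$ the point $G(\tau_i)$ is unseen and lies in $B(w)$ for an $E(P)$-route $w=(e_1,\dots,e_k)$. This block is not open in $\tau_i$, so $w$ has a pair outside $E(\tau_i)$. Let $e_m$ be the last one.

The pair $e_m$ consists of a site and a token, and it was added after $\tau_i$. So its colour is outside $F_{i+1}$. This colour is the tag of $B(w|_m)$, which is therefore disjoint from $\mathrm{Seen}(\tau_i)\cup\{G(\tau_i)\}$. However, this block contains $G(\tau_i)$ if $m=k$, and it meets $e_{m+1}\in E(\tau_i)$ if $m<k$. Both cases are contradictions. □

### Proof of Lemma 5.6

**Parameters.** A pair of a star list meets at most one block, so an $E(\tau)$-route never repeats a pair. Thus there are finitely many $E(\tau)$-routes $v$. Let $c(v)$ be the first checkpoint greater than $|v|$; it is determined by $v$. Put
$$C=\sum_v2^{c(v)-|v|+1},\qquad T=\left\lfloor\frac{n-|\tau|-5C}{8}\right\rfloor .$$
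The constant $C$ depends only on $\tau$. Since $c<1/8$, we can choose $n$ with $T\ge1$ and
$$(T+1)^C\,2^{\mu_G(n)}<2^T.\tag{2}$$
Choose distinct colours $a,b$ that exceed $T+1$, all colours in $F$ or in $\tau$, and the tag of every block meeting $\mathrm{Seen}(\tau)$. No pair of $\tau$ meets a block with tag $a$ or $b$.

**Preparation.** Call a block a *gate* if its tag is $a$ and its depth equals the length of its record. While some open block is not a gate, pair each of its unseen points with an unused token of colour $a$.

A new pair leads a route to a block with tag $a$. So at any moment, every route over the current list is an $E(\tau)$-route $v$ followed only by new pairs. Such a route cannot continue past length $c(v)$, because the block there is a gate and no pair meets a gate. Each block meets at most two new pairs. There are therefore at most $C$ routes.

Every new pair ends some route, so the preparation stops after at most $C$ pairs. The open blocks are then gates $B(\lambda_1),\dots,B(\lambda_M)$, where each $\lambda_m$ is a route equal to its own record. We have $M\le C$, and $M\ge1$ by Lemma 5.5.

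**Lanes.** For each $\lambda\in\{\lambda_1,\dots,\lambda_M\}$ we define a *lane*. Its level $0$ is the gate $B(\lambda)$. For $1\le i\le T+1$, its level $i$ consists of the two blocks $B_{\lambda,i,s}$ of type $(|\lambda|+i,\lambda,s)$, where $s\in\{a,b\}$. These types exist because the next checkpoint is $|\lambda|+a$. Different lanes are disjoint.

No lane block has been touched so far. Its tag excludes the pairs of $\tau$. The preparation touched only blocks whose records are $E(\tau)$-routes, whereas $\lambda$ ends with a pair of colour $a$.

For each point $x$ on levels $0,\dots,T$ of a lane and each $s\in\{a,b\}$, reserve a separate unused token $y(x,s)$ of colour $s$. Define
$$Q(\lambda,i,s)=\big\{\{x,y(x,s)\}:x\text{ lies on level }i-1\text{ of lane }\lambda\big\}.$$
This set has two pairs if $i=1$ and four otherwise. It covers level $i-1$, and its pairs lead every route on that level to $B_{\lambda,i,s}$. To *show* it means to append its pairs in increasing order.

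**Runs.** A run makes $M+T$ choices from $\{a,b\}$, as follows.

1. In each lane, choose $s(\lambda,1)$ and show $Q(\lambda,1,s(\lambda,1))$. The *top level* of each lane is now $1$.
2. Repeat $T$ times. The open blocks are exactly the blocks $B_{\lambda,i,s(\lambda,i)}$, where $i$ is the top level of lane $\lambda$. By Lemma 5.5, the current output lies in one of them. In that lane, show $Q(\lambda,i,s')$ for the other colour $s'$. Then choose $s(\lambda,i+1)$ and show $Q(\lambda,i+1,s(\lambda,i+1))$. Its top level becomes $i+1$.
3. In each lane, show the remaining set $Q(\lambda,i,s')$ for the top level $i$.

The description of the open blocks in step 2 holds by induction. All levels below the top are covered, the top level is untouched, and exactly one of its blocks is reachable. The pairs shown meet only lane blocks and lead only to lane blocks, so no other block becomes open.

Every run adds exactly $4M+8T$ pairs. The total length is at most $|\tau|+5C+8T\le n$. Pad all runs to length $n$ with one fixed list of pairs $\{d,y\}$, using unused and unreserved tokens. Every list constructed is an $F$-extension of $\sigma$.

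**Counting.** Let $t_\lambda$ be the number of repetitions of step 2 spent in lane $\lambda$. The final set of pairs is determined by the vector $(t_\lambda)$, because both sets $Q(\lambda,i,\cdot)$ have been shown exactly for $i\le t_\lambda+1$.

Group the $2^{M+T}$ runs by this vector and by $G$-equivalence. By (2), there are fewer than $2^T$ groups, so some group has more than $2^M$ runs.

Since $G$ is deterministic, a run is determined by its table of values $s(\lambda,i)$. Only $M$ entries have $i=t_\lambda+1$. So two runs in the group differ at an entry with $i\le t_\lambda$. In each of them, $G$ output a point of $B_{\lambda,i,s(\lambda,i)}$ during step 2, and level $i$ was then covered. These two runs and the two blocks of that level satisfy the lemma. □

## B Omitted Proofs from Section 6

### Proof of Lemma 6.2

**Ultrafilters.** For infinite $K\subseteq2^{\mathbb N}$ and $j\in[q_n]$, consider the set of $\eta\in\Xi_n$ that take the value $j$ somewhere on $K$. Finitely many such sets have a common member: choose distinct points from the sets $K$ and prescribe the values there. Let $\mathcal U_n$ be an ultrafilter on $\Xi_n$ containing all these sets. Then
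$$\{r:\eta(r)\ne j\text{ for all }\eta\in L\}\ \text{ is finite for all }L\in\mathcal U_n\text{ and }j\in[q_n].\tag{3}$$
Indeed, if this set were infinite, it would define a member of $\mathcal U_n$ disjoint from $L$.

**Guides.** A *stem* is a sequence $\rho=(\xi_N,\dots,\xi_{n-1})$, and we write $\ell(\rho)=n$. A *guide* $\Lambda$ assigns to every stem $\rho$ a set $\Lambda(\rho)\in\mathcal U_{\ell(\rho)}$. Let $[\rho,\Lambda]$ be the nonempty set of all $\xi$ that extend $\rho$ and satisfy $\xi_n\in\Lambda(\xi_{<n})$ for all $n\ge\ell(\rho)$.

A set is *large at $\rho$* if it contains some $[\rho,\Lambda]$. Finite intersections of sets that are large at $\rho$ are large at $\rho$.

Given a guide $\Lambda_\rho$ for every stem $\rho$, their *fusion* is the guide $\Lambda^*(\rho')=\bigcap_{\rho\sqsubseteq\rho'}\Lambda_\rho(\rho')$. If $\xi\in[\rho_0,\Lambda^*]$, then $\xi\in[\rho,\Lambda_\rho]$ for every stem $\rho$ of $\xi$ that extends $\rho_0$.

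*Claim.* For every Borel set $A$ and every stem, either $A$ or its complement is large at that stem.

The sets with this property include each $\{\xi:\xi_n=\eta\}$ and are closed under complements. Let $A=\bigcup_kA_k$, where every $A_k$ has the property. Call a stem *bad* if $A$ is not large at it.

If $\rho$ is bad, then $\{\eta:\rho\eta\text{ is bad}\}\in\mathcal U_{\ell(\rho)}$. Otherwise we could combine the guides at the other successors to make $A$ large at $\rho$. Also, the complement of every $A_k$ is large at $\rho$. We can therefore choose $\Lambda_\rho$ so that $[\rho,\Lambda_\rho]$ misses $A_0,\dots,A_{\ell(\rho)}$, and $\rho\eta$ is bad for all $\eta\in\Lambda_\rho(\rho)$.

Choose arbitrary guides at the other stems, and fuse. If $\rho_0$ is bad and $\xi\in[\rho_0,\Lambda^*]$, all longer stems of $\xi$ are bad, so $\xi$ misses every $A_k$. Thus the complement of $A$ is large at $\rho_0$, which proves the claim.

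**Realizing the values.** Let $\rho$ be a stem with $\ell(\rho)=n$. The sets $\{\xi:f(\xi)_n=j\}$ form a finite Borel partition, so one of them is large at $\rho$. Choose $j_\rho$ and $\Lambda_\rho$ with $f(\xi)_n=j_\rho$ on $[\rho,\Lambda_\rho]$. Let $\Lambda^*$ be the fusion of these guides.

There are countably many stems. By (3), all but countably many $r$ have the following property: for every $\rho$, some $\eta\in\Lambda^*(\rho)$ satisfies $\eta(r)=j_\rho$. For such an $r$, build $\xi$ from the empty stem by always appending such an $\eta$. Then $f(\xi)_n=j_{\xi_{<n}}=\xi_n(r)$ for all $n\ge N$. □

### Proof of Theorem 6.1

**The generator.** Use the first rule that applies, and output the least unseen point of the indicated set.

1. If a pair outside $\Delta(g_1)$ has appeared, use $Z_0$.
2. If a pair outside $\Delta(g_0)$ has appeared, use $Z_1$.
3. Otherwise, let $\alpha$ list the data points that have been paired with $z_0$ or $z$, in order of first such occurrence. Use $O_\alpha$.

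Rule 1 is correct for every target except $g_1$, which it has excluded. Rule 2 is symmetric.

Suppose that rule 3 applies forever. It is correct for $g_0$ and $g_1$. Since every pair crosses both of them, each partner of a data point lies in $Z_1\cup\{z_0,z\}$.

For target $s_S$, the data points paired with $z_0$ or $z$ are then exactly those of $S$, so $\alpha$ eventually lists $S$. For target $h_{\mathcal M}$, every point of $U$ is eventually paired with $z_0$, so $\alpha$ grows without bound. Its values form a chain of prefixes, and at most one of them is a first hit. The generator therefore succeeds in all cases.

If $R$ is countable, Theorem 4.1 now gives a set-driven generator. For the converse, suppose that $R$ is uncountable and a set-driven $G$ generates $\mathcal H_R$.

**Forcing $G$ to name an order.** The *neutral pairs* are $\{o,\bar o_\alpha\}$ for $o\in O_\alpha$, and $\{x,z_i\}$ for $x\in Z_i$. They cross every hypothesis in the table. Fix an enumeration of them.

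The *data pair* of $u\in U$ is $\{u,z_0\}$, and that of $w\in W$ is $\{w,z\}$. Data pairs cross $g_0$, $g_1$ and every $h_{\mathcal M}$. Those of the points of $S$ also cross $s_S$. Let $E(S,t)$ consist of the data pairs of $S$ and the first $t$ neutral pairs.

There are a finite $S_0$ and a number $t_0$ such that $G(E(S,t))\in\bigcup_\alpha O_\alpha$ for all finite $S\supseteq S_0$ and $t\ge t_0$. Otherwise we could choose increasing counterexamples $E(S,t)$ that exhaust all neutral and data pairs. Listing them in turn presents both $g_0$ and $g_1$, whose common positives are $\bigcup_\alpha O_\alpha$. So $G$ would fail for one of them.

For fixed finite $S\supseteq S_0$, the sets $E(S,t)$ with $t\to\infty$ give a presentation of $s_S$. Hence there is $t(S)\ge t_0$ such that, for every $t\ge t(S)$, the output $G(E(S,t))$ lies in some $O_\alpha$ with $\alpha$ listing $S$.

Use this $S_0$ to define $N$ and $S(\xi,n,j)$, and put
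$$t(\xi,n)=n+\max\{t(S(\xi,m,j)):N\le m\le n,\ j\in[q_m]\}.$$
Let $\alpha(\xi,n,j)$ be the ordering of $S(\xi,n,j)$ such that
$$G\big(E(S(\xi,n,j),t(\xi,n))\big)\in O_{\alpha(\xi,n,j)}.$$
It depends only on $j$ and $\xi_N,\dots,\xi_n$.

**Selecting hash values.** For fixed $\xi$, say that $y\in\prod_{n\ge N}[q_n]$ *escapes at $n$* if no prefix of $\alpha(\xi,n,y_n)$ lists a set $S(\xi,m,y_m)$ with $N\le m<n$.

Fix $y_n$ and $m$. The $q_m$ sets $S(\xi,m,\cdot)$ are distinct and have equal size, so at most one of them is listed by a prefix. Under the uniform product measure, $y$ therefore escapes at $n$ with probability at least $1-\sum_m1/q_m\ge1/2$. By the reverse Fatou lemma, it escapes at infinitely many $n$ with probability at least $1/2$.

The set of $(\xi,y)$ with infinitely many escapes is Borel. Theorem 3.4 gives a Borel map $f$ such that $f(\xi)$ escapes infinitely often for each $\xi$. Since $R$ is uncountable, Lemma 6.2 gives $r\in R$ and $\xi$ such that $y=f(\xi)$ satisfies $y_n=\xi_n(r)$ for all $n\ge N$.

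**The failure.** Put $\mathcal M=\mathcal M(S_0,r)$. The sets $E(S(\xi,n,y_n),t(\xi,n))$ increase with $n$. Their pairs cross $h_{\mathcal M}$ and together cover all its positives. They are therefore observed sets along one presentation of $h_{\mathcal M}$.

Each $S(\xi,n,y_n)$ belongs to $\mathcal M$. Suppose that it properly contains a member $S(\xi',m,\xi'_m(r))$ of $\mathcal M$. Comparing the points of $W$ shows that $m\le n$ and that $\xi'$ agrees with $\xi$ through level $m$. So this member is $S(\xi,m,y_m)$, with $m<n$.

Whenever $y$ escapes at $n$, the list $\alpha(\xi,n,y_n)$ is thus a first hit of $\mathcal M$, and $G$ outputs a negative of $h_{\mathcal M}$. This happens infinitely often, a contradiction.

Finally, take $|R|=\aleph_1$. Then $\mathcal H_R$ has at most $\aleph_1$ members, is generatable, and has no set-driven generator. By Theorem 4.1, no countable class has both of these last two properties. □
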